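\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sp@n}{}
\newcommand{\cs}[1]{\langle #1\rangle}

\begin{document}

\title{Splitting Packets into $s$ Pieces Can Save a Factor of Almost $s$ in Cooperative Data Exchange with Many Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cooperative data exchange, $k$ clients hold subsets of a set of packets and broadcast to one another until each has the whole set. El Rouayheb, Sprintson and Sadeghi asked whether a linear code for this task can be shortened by splitting the packets into pieces. When the packet alphabet is large relative to $k$, the saving is known to be at most one transmission. We answer the question for a fixed alphabet. Let the alphabet have size $Q=b^s$, where $b$ is a prime power, and split each packet into $s$ pieces from $GF(b)$. We show that splitting can divide the optimal number of linear transmissions by a factor arbitrarily close to $s$, and never by more. In our instances, which have very many clients, the split code is optimal among all codes. The lower bound for scalar codes also holds over every larger field, of any characteristic, when the cost is counted in bits. For at most $k$ clients, we show that the largest possible gain is $\Theta(\min\{s,1+\sqrt{\log_Q k}\})$, with absolute constants.
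\end{abstract}

\section{Introduction}

Wireless devices that have received different parts of a file can complete it by broadcasting coded packets to one another. El Rouayheb, Sprintson and Sadeghi \cite{ESS} formulated this task as the \emph{cooperative data exchange} problem, in which the total number of transmissions is to be minimized. They studied \emph{scalar} linear codes, which treat a packet as a single element of a finite field. Among their open questions was whether \emph{vector} linear codes, which cut every packet into pieces and combine the pieces, can do better.

A small example from \cite{CW} shows the effect. There are three clients and three packets, and client $i$ lacks only $x_i$. A scalar code needs two transmissions, because a sender learns nothing from its own broadcast. Now split each $x_i$ into halves $x_i'$ and $x_i''$, and let the three clients send $x_2''+x_3''$, $x_1'+x_3'$ and $x_1''+x_2'$, respectively. Every client can decode, and only one and a half packets have been sent.

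Over large alphabets, such rounding effects are all that splitting can offer. If the field is large relative to the number $k$ of clients, an optimal scalar code can be found in polynomial time, and it meets the cut-set bounds \cite{SSBE,CW,MPEGR}. Courtade and Wesel \cite{CW}, who assume a field of size at least $2k$, conclude that splitting saves at most one transmission. In the model of \cite{ESS}, however, the alphabet is given, and it need not grow with the number of clients. The question is then whether, for packets of $s$ bits, XORs of individual bits can substantially outperform arithmetic in $GF(2^s)$. Counting the possible transcripts cannot decide this, since such bounds apply equally to all codes on the same alphabet.

Separations are known for several neighboring problems. In index coding, where clients have different demands, scalar codes can be beaten by vector codes and by nonlinear codes \cite{ESG,LS}. Courtade and Halford \cite{CH} obtained a factor of two from splitting when the clients only need to agree on a secret key. In multicast networks, vector codes can reduce the alphabet size at which a solution exists \cite{Sun,EW}. Additive codes can also have better parameters than linear codes in the Hamming metric \cite{GLLM}. We know of no earlier result for cooperative data exchange in which, on a common alphabet, the gain grows with the number of pieces.

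\textbf{Contribution.} We determine the largest possible gain from splitting. Let the alphabet have size $Q=b^s$, where $b$ is a prime power. Let $\tau_t$ be the least number of transmissions of a linear code that splits each packet into $t$ pieces.
\begin{itemize}
\item Every instance satisfies $\tau_1\le s\tau_s$. For every $b$, $s$ and $\varepsilon>0$, some instance satisfies $\tau_1>(1-\varepsilon)s\tau_s$ (Theorem~\ref{thm:main}). For one-byte packets, for example, a code made of bitwise XORs can be almost eight times shorter than every code that is linear over $GF(256)$.
\item On that same instance, $\tau_t$ is inversely proportional to $t$, up to a factor $1-\varepsilon$, for all divisors $t$ of $s$. The lower bound for scalar codes, counted in bits, also holds over every field larger than the alphabet.
\item With at most $k$ clients, the largest value of $\tau_1/\tau_s$ is $\Theta(\min\{s,1+\sqrt{\log_Qk}\})$ (Theorem~\ref{thm:clients}). Our instances have very many clients, and this result shows that a large gain requires them.
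\end{itemize}
The main step is a lower bound for scalar codes. We show that a short scalar code could be used to compress a random list of matrices. The compression recovers the list one item at a time from a linear sketch, an idea that we take from the lower bound of Kapralov \emph{et al.}\ \cite{KNPWWY} for sampling in data streams. What is new is the proof that every short scalar code provides such a sketch.

\textbf{Organization.} Section~\ref{sec:model} defines the codes that we compare, and Section~\ref{sec:upper} limits the gain from splitting. Section~\ref{sec:lower} proves the lower bound for scalar codes. Section~\ref{sec:inst} uses it to build instances that attain the limits. Section~\ref{sec:erasure} gives a consequence for erasure codes, and Section~\ref{sec:concl} lists open questions.

\section{Model}\label{sec:model}

An instance consists of packets $X=\{x_1,\dots,x_n\}$ and clients $c_1,\dots,c_k$. Client $c_i$ holds $X_i\subseteq X$ and must recover $\overline{X_i}=X\setminus X_i$ without error. Every packet is held by some client, the sets $X_i$ are known to all, and every broadcast reaches all clients. We write $\Delta=\max_i|\overline{X_i}|$ and assume $\Delta\ge1$.

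Packets come from an alphabet of size $Q=b^s$, where $b$ is a prime power. We put $\B=GF(b)$. For a divisor $t$ of $s$, a \emph{linear code with $t$ pieces} views each packet as $t$ elements of $GF(b^{s/t})$. In each step, one client broadcasts one linear combination, over this field, of its own pieces and of earlier broadcasts. The schedule and the coefficients are fixed in advance. A step carries $1/t$ of a packet, so $r$ steps count as $r/t$ transmissions. We denote by $\tau_t$ the least number of transmissions with which every client can decode. Thus $\tau_1$ is the scalar optimum studied in \cite{ESS}, and we call $\tau_1/\tau_s$ the \emph{gain} from splitting.

Let $\F$ be a finite field. A map $f:X\to\F^r$ is \emph{valid} if, for every $i$, the vectors $f(x)$ with $x\in\overline{X_i}$ are linearly independent. This is the rank condition of \cite{ESS}, with the restrictions on the senders removed.

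\begin{lemma}\label{lem:valid}
A linear code over $\F$ with $t$ pieces per packet and $r$ steps yields a valid map $X\to\F^r$. Moreover, $r\ge t\Delta$.
\end{lemma}
\begin{proof}
The broadcasts are the product of an $r\times nt$ matrix with the vector of all pieces. The $t|\overline{X_i}|$ columns belonging to the pieces that $c_i$ lacks must be independent. Otherwise some nonzero input that vanishes on $X_i$ produces the same broadcasts as the zero input. Hence $r\ge t\Delta$, and mapping each packet to the column of its first piece gives a valid map.
\end{proof}

\section{Upper Bounds on the Gain}\label{sec:upper}

We first bound the gain by the number of pieces.

\begin{lemma}\label{lem:s}
For every instance and every divisor $t$ of $s$, we have $\tau_s\le\tau_t\le(s/t)\tau_s$.
\end{lemma}
\begin{proof}
A map that is linear over $GF(b^{s/t})$ is linear over $\B$, which gives the first inequality. For the second, take an optimal code with $s$ pieces and set all but the first $t$ pieces of each packet to zero. This leaves a code over $\B$ with $t$ pieces per packet and $s\tau_s$ steps. Independent columns stay independent over an extension field, so the same coefficients work over $GF(b^{s/t})$.
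\end{proof}

The next two bounds use the leader scheme of \cite[Lemma 2]{ESS}, with second phases that work over any field.

\begin{lemma}\label{lem:leader}
Every instance satisfies $\tau_1\le 2\Delta+\lceil\log_Qk\rceil$ and $\tau_1\le\Delta(1+\lceil\tau_s\rceil)$.
\end{lemma}
\begin{proof}
After at most $\Delta$ uncoded transmissions, one client, the leader, holds all the packets.

For the first bound, the leader sends $r=\Delta+\lceil\log_Qk\rceil$ combinations whose coefficients are uniformly random in $GF(Q)$. The columns needed by a given client are dependent with probability at most $(Q^\Delta-1)Q^{-r}<1/k$. So some choice serves all clients.

For the second bound, Lemma~\ref{lem:valid} gives a valid map into $\B^{s\tau_s}$, a set of size $Q^{\tau_s}$. Compose it with any injection into $GF(Q^{\lceil\tau_s\rceil})$, and let $\alpha_j$ be the image of $x_j$. The packets that a client lacks have distinct images. The leader sends $\sum_j\alpha_j^px_j$ for $p=0,\dots,\Delta-1$, where $0^0=1$. Each of these sums consists of $\lceil\tau_s\rceil$ linear combinations over $GF(Q)$, and each client decodes by solving a Vandermonde system.
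\end{proof}

\begin{corollary}\label{cor:upper}
Every instance satisfies $\tau_1/\tau_s\le\min\{s,\ \tau_s+2,\ 3+\sqrt{\log_Qk}\}$.
\end{corollary}
\begin{proof}
Since $\Delta\le\tau_s$, the first two bounds follow from Lemmas~\ref{lem:s} and~\ref{lem:leader}. Put $\kappa=\log_Qk$. If $\tau_s\le1+\sqrt\kappa$, the second bound implies the third. Otherwise $\tau_1/\tau_s\le2+(1+\kappa)/(1+\sqrt\kappa)\le3+\sqrt\kappa$.
\end{proof}

\section{A Lower Bound for Scalar Codes}\label{sec:lower}

Throughout this section, we fix integers $m\ge s\ge1$, $\ell\ge4$ and $D\ge80\ell^2m^2$, and we put
\[
R=b^m,\qquad M=8\ell m .
\]
The number $R$ bounds the sizes of the fields that we consider, and $\ell$ controls the accuracy of the bound. Since $D\ge10\ell Mm$, we have
\begin{equation}\label{eq:par}
R^{M}\le b^{D/(10\ell)},\qquad \ell M\le D/10 .
\end{equation}

Let $\Omega$ be the set of all $D\times s$ matrices over $\B$. We call its elements \emph{labels}, and we write $\cs{u}\subseteq\B^D$ for the column space of a label $u$. A list of labels is \emph{independent} if all their columns together are linearly independent over $\B$. In particular, the labels in such a list are distinct.

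For $T=(u_1,\dots,u_M)\in\Omega^M$ and $S\subseteq[M]=\{1,\dots,M\}$, let $T_S=(u_i)_{i\in S}$ and $\cs{T_S}=\sum_{i\in S}\cs{u_i}$. Note that $|\cs{T}|\le b^{sM}\le R^M$. Let $\mathcal T$ be the set of independent lists in $\Omega^M$.

We define a random independent set $Z\subseteq\Omega$ as follows. Draw $T\in\mathcal T$, $T'\in\mathcal T$ and $S\subseteq[M]$ uniformly and independently. If $T_S$ and $T'$ together form an independent list, let $Z$ be the set of their labels. Otherwise let $Z=\emptyset$. We say that a map $f:\Omega\to\F^r$ \emph{fails on} $Z$ if the family $(f(u))_{u\in Z}$ is linearly dependent over $\F$.

\begin{theorem}\label{thm:core}
Let $\F$ be a field of any characteristic whose size $q$ satisfies $b\le q\le R$, and let $r\le(1-3/\ell)D$. Then every map $f:\Omega\to\F^r$ fails on $Z$ with probability greater than $R^{-D}$.
\end{theorem}

If $\F$ contains $\B$, the map that sends a label to its first column has $r=D$ and never fails. The theorem says that this map is nearly the best possible, although it uses only the elements of the subfield $\B$.

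For the rest of the section, we assume that some $f$ fails on $Z$ with probability at most $R^{-D}$, and we derive a contradiction. For $T\in\Omega^M$ and $\gamma\in\F^M$, write
\[
y_T(\gamma)=\sum_{i=1}^M\gamma_if(u_i)\in\F^r .
\]
The argument has three parts. First, the value $y_T(\gamma)$ determines a short list that contains a nonzero vector of $\cs{T}$, which we call a witness. Second, when $r\le(1-3/\ell)D$ there are too few witnesses for the available coefficient vectors $\gamma$, so many of them share one witness. Third, a shared witness reveals a vector in the column space of a single label. Repeating the last step compresses $T$.

\subsection{Short lists}

\begin{lemma}\label{lem:lists}
There are subspaces $W(y)\subseteq\B^D$, for $y\in\F^r$, such that $|W(y)|\le R^M$, $W(\alpha y)=W(y)$ for all nonzero $\alpha\in\F$, and at least three quarters of the lists $T\in\mathcal T$ satisfy the following:
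\begin{itemize}
\item[(P1)] $W(y_T(\gamma))\cap\cs{T_{\supp\gamma}}\ne\{0\}$ for every nonzero $\gamma\in\F^M$.
\end{itemize}
\end{lemma}
\begin{proof}
Partition the pairs $(T,\gamma)\in\mathcal T\times\F^M$ into at most $q^r$ classes according to the subspace $\F\,y_T(\gamma)$. Say that $(T,\gamma)$ \emph{misses} $(T',\gamma')$ if $\gamma\ne0$ and $\cs{T_{\supp\gamma}}\cap\cs{T'}=\{0\}$. In that case $T_{\supp\gamma}$ and $T'$ together form an independent list. If the two pairs also lie in the same class, then $y_T(\gamma)=\alpha y_{T'}(\gamma')$ for some $\alpha\in\F$. Since $\gamma\neq0$, the map $f$ then fails on the labels of this list.

Let $\pi_j$ be the fraction of pairs that lie in class $j$. Let $\mu_j$ be the probability that the first of two independent uniform members of class $j$ misses the second. The probability that a uniform $\gamma$ has a given support is at most $2^M$ times the probability that a uniform $S$ equals that set. Our assumption on $f$ therefore gives
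\[
\sum_j\pi_j^2\mu_j\le2^MR^{-D}.
\]
By the Cauchy--Schwarz inequality and $\mu_j\le1$,
\[
\Big(\sum_j\pi_j\mu_j\Big)^2\le q^r\sum_j\pi_j^2\mu_j^2\le R^{\,r+M-D}.
\]

In each class $j$, choose a representative $(T',\gamma')$ that is missed by at most a fraction $\mu_j$ of the class. Set $W(y)=\cs{T'}$ for all $y$ with $\F y=\F\,y_{T'}(\gamma')$, and set $W(y)=\{0\}$ for any remaining $y$. If $T$ violates (P1), then one of the $q^M$ pairs $(T,\gamma)$ misses its representative. The fraction of such $T$ is at most
\[
q^M\sum_j\pi_j\mu_j\le R^{(r+3M-D)/2}\le\tfrac14,
\]
because $D-r\ge3D/\ell\ge30M$.
\end{proof}

We also need lists that remain useful when one label is removed. For $y\in\F^r$ and $u\in\Omega$, let
\[
K(y,u)=\bigcup_{\beta\in\F}\Big(W\big(y+\beta f(u)\big)+\cs{u}\Big),
\qquad
H(y)=\Big\{e\in\B^D:\ \Pr_{u\in\Omega}\big[e\in K(y,u)\big]\ge R^{-3M}\Big\}.
\]
Since $|K(y,u)|\le qR^Mb^s\le R^{M+2}$, we have
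\begin{equation}\label{eq:H}
|H(y)|\le R^{4M+2}\le R^{5M}.
\end{equation}
Finally, let $h=\lfloor(\ell-1)\log_bq\rfloor$. Since $2\le b\le q$,
\begin{equation}\label{eq:h}
b^{h}\ge q^{\ell-2},\qquad b^{h-1}\le q^{\ell-1}/2 .
\end{equation}

We call $T\in\Omega^M$ \emph{typical} if it is independent, satisfies (P1), and has the following two properties:
\begin{itemize}
\item[(P2)] For every $\ell$-dimensional subspace $U\subseteq\F^M$, the set $\bigcup_{\gamma\in U}\big(W(y_T(\gamma))\cap\cs{T}\big)$ spans a space of dimension less than $h$ over $\B$.
\item[(P3)] For every $i\in[M]$ and every $\gamma\in\F^M$ with $\gamma_i=0$, we have $K(y_T(\gamma),u_i)\cap\cs{T_{[M]\setminus\{i\}}}\subseteq H(y_T(\gamma))$.
\end{itemize}

\begin{lemma}\label{lem:typical}
More than half of the lists in $\Omega^M$ are typical.
\end{lemma}
\begin{proof}
View a uniform $T\in\Omega^M$ as a uniform $D\times sM$ matrix. Its columns are dependent with probability at most $b^{sM-D}\le1/16$. By Lemma~\ref{lem:lists}, it is independent and violates (P1) with probability at most $1/4$.

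Suppose that (P2) fails for $U$. Then there are $\gamma^{(1)},\dots,\gamma^{(h)}\in U$, linearly independent vectors $w_j\in W(y_T(\gamma^{(j)}))$, and vectors $\lambda_j\in\B^{sM}$ such that
\begin{equation}\label{eq:system}
T\lambda_j=w_j,\qquad j=1,\dots,h .
\end{equation}
The $\lambda_j$ are independent because the $w_j$ are. We count the possible systems \eqref{eq:system} without reference to $T$. There are at most $q^{\ell M}$ ordered bases for $U$, and at most $q^{\ell r}$ choices for the values of $y_T$ on a basis. By linearity, these values determine $y_T$ on all of $U$. For each $j$, there are then at most $R^M$ choices for each of $\gamma^{(j)}$, $w_j$ and $\lambda_j$.

A fixed system with independent $\lambda_j$ holds with probability $b^{-Dh}$. By \eqref{eq:par} and \eqref{eq:h}, the probability that (P2) fails is thus at most
\begin{align*}
q^{\ell M+\ell r}\big(R^{3M}b^{-D}\big)^h
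&\le q^{0.1D+(\ell-3)D}\,\big(b^h\big)^{-(1-0.3/\ell)D}\\
&\le q^{(\ell-2.9)D}\,q^{-(\ell-2.3)D}=q^{-0.6D}\le\tfrac1{16}.
\end{align*}

For (P3), fix $i$ and all labels other than $u_i$. This fixes $y_T(\gamma)$ for each of the at most $R^{M}$ vectors $\gamma$ with $\gamma_i=0$. It also fixes the at most $R^{M}$ vectors $e\in\cs{T_{[M]\setminus\{i\}}}$. If $e\notin H(y_T(\gamma))$, then $e\in K(y_T(\gamma),u_i)$ with probability less than $R^{-3M}$ over $u_i$. So (P3) fails with probability at most $MR^{-M}\le1/16$.

The four probabilities sum to at most $7/16$.
\end{proof}

\subsection{Shared witnesses}

For $S\subseteq[M]$, we identify $\F^S$ with the vectors of $\F^M$ that vanish outside $S$. The \emph{density} of a set $A\subseteq\F^S$ is $|A|/q^{|S|}$. A \emph{line} is a one-dimensional subspace.

\begin{lemma}\label{lem:popular}
Let $T$ be typical and let $S\subseteq[M]$ be nonempty. There are an index $i\in S$, vectors $w,e\in\B^D$, and sets $A,A'\subseteq\F^S$ of density at least $q^{-\ell-2}$, such that
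\begin{enumerate}
\item $w\in W(y_T(\gamma))$ for all $\gamma\in A$;
\item $e\in H(y_T(\gamma'))$ for all $\gamma'\in A'$;
\item $w-e$ is a nonzero vector of $\cs{u_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (P1), we can assign to each line $\F\gamma$ of $\F^S$ a \emph{witness}, that is, a nonzero vector of $W(y_T(\gamma))\cap\cs{T_S}$. We claim that some $w$ is the witness of at least a fraction $q^{-\ell}$ of the lines. If $|S|\le\ell$, this holds because there are fewer than $q^\ell$ lines.

Suppose that $|S|>\ell$, and let $U\subseteq\F^S$ have dimension $\ell$. The number $\nu$ of lines in $U$ satisfies $q^{\ell-1}\le\nu<q^\ell$. By (P2) and \eqref{eq:h}, these lines have at most $b^{h-1}\le\nu/2$ different witnesses. By Cauchy--Schwarz, at least $2\nu$ ordered pairs of lines in $U$ have equal witnesses, and at least $\nu$ of these pairs consist of distinct lines. They form a fraction at least $1/(\nu-1)>q^{-\ell}$ of all ordered pairs of distinct lines in $U$.

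Every pair of distinct lines of $\F^S$ lies in the same number of subspaces $U$. So more than a fraction $q^{-\ell}$ of all such pairs have equal witnesses. Some line therefore shares its witness with more than a fraction $q^{-\ell}$ of the other lines, which proves the claim.

Let $A$ consist of the nonzero vectors on the lines with witness $w$. Its density is at least $q^{-\ell}/2\ge q^{-\ell-1}$, and it satisfies the first statement. Write $w=\sum_{j\in S}w_j$ with $w_j\in\cs{u_j}$. Choose $i\in S$ with $w_i\ne0$, and put $e=w-w_i$. This gives the third statement.

For $\gamma\in A$, let $\gamma'$ be $\gamma$ with its $i$-th coordinate set to zero. The set $A'$ of these vectors has size at least $|A|/q$. We have $y_T(\gamma)=y_T(\gamma')+\gamma_if(u_i)$, so $e=w-w_i\in K(y_T(\gamma'),u_i)$. Also $e\in\cs{T_{[M]\setminus\{i\}}}$. Hence $e\in H(y_T(\gamma'))$ by (P3).
\end{proof}

\subsection{Compression}

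\begin{proof}[Proof of Theorem~\ref{thm:core}]
We give every typical $T$ a description from which it can be recovered, and we show that there are too few descriptions. The decoder knows $f$, $W$ and $H$, none of which depends on $T$.

Let $L$ be the least integer with $q^L\ge4Mq^{\ell+3}$. Since $\ell\ge4$ and $4M=32\ell m\le4^{\ell m}\le R^{2\ell}$, we have
\begin{equation}\label{eq:L}
q^L<4Mq^{\ell+4}\le R^{4\ell}=b^{M/2}.
\end{equation}

Fix a typical $T$ and put $S_1=[M]$. For $j=1,\dots,M$, apply Lemma~\ref{lem:popular} to $S_j$ to obtain $i_j,w_j,e_j,A_j,A_j'$, and put $S_{j+1}=S_j\setminus\{i_j\}$.

We claim that there are a matrix $\Gamma\in\F^{L\times M}$ and row vectors $a_j,a_j'\in\F^L$ such that
\begin{equation}\label{eq:hit}
(a_j\Gamma)|_{S_j}\in A_j\quad\text{and}\quad(a_j'\Gamma)|_{S_j}\in A_j'\qquad\text{for all }j .
\end{equation}
Choose $\Gamma$ uniformly, and let $a$ range over one nonzero vector from each line of $\F^L$. There are at least $q^{L-1}$ such vectors, and their images $(a\Gamma)|_{S_j}$ are uniform in $\F^{S_j}$ and pairwise independent. By Chebyshev's inequality, they all avoid a given set of density at least $q^{-\ell-2}$ with probability at most $q^{\ell+2}/q^{L-1}\le1/(4M)$. A union bound over the $2M$ sets proves the claim.

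Let $\Gamma_i$ be the $i$-th column of $\Gamma$, regard $f(u_i)$ as a row vector, and define the $L\times r$ matrices
\[
Y_j=\sum_{i\in S_j}\Gamma_if(u_i).
\]
Then $aY_j=y_T\big((a\Gamma)|_{S_j}\big)$ for every $a\in\F^L$. By \eqref{eq:hit} and Lemma~\ref{lem:popular}, we have $w_j\in W(a_jY_j)$ and $e_j\in H(a_j'Y_j)$.

The description of $T$ starts with $\Gamma$ and $Y_1$. By \eqref{eq:L}, these have at most $q^{LM}\le R^{M^2}$ and $q^{Lr}\le b^{MD/2}$ possible values, respectively. For each $j=1,\dots,M$, the description then contains:
\begin{itemize}
\item the triple $(i_j,a_j,a_j')$, with at most $Mb^M\le R^{2M}$ possible values;
\item the position of $w_j$ in $W(a_jY_j)$, with at most $R^M$ values;
\item the position of $e_j$ in $H(a_j'Y_j)$, with at most $R^{5M}$ values by \eqref{eq:H};
\item the position of $u_{i_j}$ among the labels whose column space contains $w_j-e_j$.
\end{itemize}
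Positions refer to fixed orderings of $\B^D$ and $\Omega$. In the last item, $w_j-e_j\ne0$, so each such label satisfies $u\lambda=w_j-e_j$ for some nonzero $\lambda\in\B^s$. There are at most $b^sb^{(s-1)D}\le R^Mb^{(s-1)D}$ such labels.

Given $Y_j$, the decoder recovers $w_j$, $e_j$ and $u_{i_j}$, and then computes $Y_{j+1}=Y_j-\Gamma_{i_j}f(u_{i_j})$. So the description determines $T$. By \eqref{eq:par}, we have $R^{10M}\le b^{D/4}$. The number of typical lists is therefore at most
\[
R^{M^2}\,b^{MD/2}\,\big(R^{9M}b^{(s-1)D}\big)^M
=\big(R^{10M}b^{-D/2}\big)^M\,|\Omega|^M
\le b^{-MD/4}\,|\Omega|^M .
\]
This contradicts Lemma~\ref{lem:typical}.
\end{proof}

\section{Instances with the Largest Gain}\label{sec:inst}

We now use the labels as the coefficients of a vector code.

\begin{lemma}\label{lem:instance}
Let $b$ be a prime power, and let $m\ge s\ge1$, $\ell\ge4$ and $d$ be integers with $sd\ge80\ell^2m^2$. There is an instance with $b^{s^2d}$ packets, $b^{3msd}$ clients and $\Delta=d$ that has the following properties.
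\begin{enumerate}
\item For packets in $\B^s$, it is solved by $sd$ combinations of pieces that are linear over $\B$, all sent by one client.
\item For every field $\F$ with $b\le|\F|\le b^m$, every valid map $X\to\F^r$ has $r>(1-3/\ell)sd$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the notation of Section~\ref{sec:lower} with $D=sd$, and put $N=R^D$. There is one packet $x_u$ for each label $u\in\Omega$. Client $c_1$ holds all the packets. For $i=2,\dots,N^3$, draw a fresh copy $Z_i$ of $Z$. Complete its columns to a basis of $\B^D$, so that $Z_i$ extends to an independent set of exactly $d$ labels. Client $c_i$ lacks the packets with these labels.

Client $c_1$ broadcasts
\begin{equation}\label{eq:code}
\sum_{u\in\Omega}u\,x_u\in\B^{sd}.
\end{equation}
Every other client subtracts the terms that it knows and inverts a nonsingular $D\times D$ matrix. This proves the first property.

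For the second, it suffices to rule out $r=\lfloor(1-3/\ell)D\rfloor$, since a shorter map can be padded with zeros. As $|\Omega|\le N$, there are at most $R\cdot N^{|\Omega|}\le N^{N+1}$ choices of the field $\F$ and the map $f:\Omega\to\F^r$. A valid map fails on none of the $Z_i$. By Theorem~\ref{thm:core}, the probability that some choice is valid is at most
\[
N^{N+1}(1-1/N)^{N^3-1}\le\exp\big((N+1)\ln N-(N^2-1)\big)<1 .
\]
So some outcome has the second property.
\end{proof}

Randomness serves only to limit the number of clients. The explicit instance consisting of $c_1$ and one client for every independent set of $d$ labels has both properties too. Nor is it important that $c_1$ holds every packet. If we replace it by two clients that each lack a single, different packet, then two extra uncoded transmissions suffice, and the second property still holds.

Our main result shows that the upper bound of Lemma~\ref{lem:s} is asymptotically tight for all divisors of $s$ at once.

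\begin{theorem}\label{thm:main}
Let $Q=b^s$, where $b$ is a prime power, and let $0<\varepsilon<1$. There is an instance, with $\Delta=d$ for some integer $d$, such that:
\begin{enumerate}
\item $\tau_s=d$, and no code, linear or not, uses fewer transmissions;
\item for every divisor $t$ of $s$,
\[
(1-\varepsilon)\,\frac{s}{t}\,d<\tau_t\le\frac{s}{t}\,d ;
\]
\item if $\F$ is any finite field with $|\F|\ge Q$, then every scalar linear code that solves the instance for packets in $\F$ sends more than $(1-\varepsilon)sd\log_2Q$ bits.
\end{enumerate}
In particular, the supremum of $\tau_1/\tau_s$ over all instances is exactly $s$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:instance} with $\ell=\lceil3/\varepsilon\rceil$, $m=s^2$ and $d=80\ell^2s^3$. The code \eqref{eq:code} uses $d$ whole transmissions. No code uses fewer, because a client that lacks $d$ packets must distinguish $Q^d$ possibilities.

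A code with $t$ pieces and $t\tau_t$ steps yields a valid map over $GF(b^{s/t})$ by Lemma~\ref{lem:valid}. Hence $t\tau_t>(1-\varepsilon)sd$. The upper bound on $\tau_t$ is Lemma~\ref{lem:s}.

Finally, let a scalar code over $\F$ have $r$ steps, so that it sends $r\log_2|\F|$ bits. If $Q\le|\F|\le Q^s=b^m$, then $r>(1-\varepsilon)sd$. If $|\F|>Q^s$, then $r\ge d$ and $\log_2|\F|>s\log_2Q$. The third statement follows in both cases.
\end{proof}

The next theorem determines, up to an absolute constant, how the gain depends on the number of clients.

\begin{theorem}\label{thm:clients}
Let $Q=b^s$, where $b$ is a prime power, and let $k\ge2$. The supremum $G$ of $\tau_1/\tau_s$ over all instances with at most $k$ clients satisfies
\[
\frac1{700}\min\Big\{s,\ 1+\sqrt{\log_Qk}\Big\}\le G\le\min\Big\{s,\ 3+\sqrt{\log_Qk}\Big\}.
\]
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}, and $G\ge1$ by Lemma~\ref{lem:s}. Put $\kappa=\log_Qk$ and $\sigma=\min\{s,\lfloor\sqrt\kappa/132\rfloor\}$. We show that $G\ge\sigma/4$, for which we may assume $\sigma\ge1$.

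Let $g=\lceil s/\sigma\rceil$, so that $g\le s\le g\sigma\le2s$. Apply Lemma~\ref{lem:instance} with $b^g$ in place of $b$, with $\sigma$ in place of both $s$ and $m$, and with $\ell=6$ and $d=2880\sigma$. The number of clients is
\[
b^{3g\sigma^2d}\le Q^{6\sigma d}=Q^{17280\sigma^2}\le k .
\]
Since $b^g\le Q\le b^{g\sigma}$, the second property of the lemma applies to $GF(Q)$ and gives $\tau_1>\sigma d/2$.

To use the first property, pad each packet with zeros to length $g\sigma$ over $\B$, and read it as $\sigma$ elements of $GF(b^g)$. The resulting code is linear over $\B$ and sends $g\sigma d\le2sd$ elements of $\B$. Hence $\tau_s\le2d$ and $G\ge\sigma/4$.

If $\sigma=s$, we are done. Otherwise $1+\sqrt\kappa<133+132\sigma\le661G$.
\end{proof}

The remaining bound of Corollary~\ref{cor:upper}, $\tau_1\le\tau_s(\tau_s+2)$, also has the right order as $s$ grows. Indeed, Lemma~\ref{lem:instance} with $m=s$, $\ell=6$ and $d=2880s$ gives $\tau_s=d$ and $\tau_1>\tau_s^2/5760$.

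\section{Relations to Erasure Codes}\label{sec:erasure}

A code $\mathcal C\subseteq GF(Q)^n$ \emph{corrects} the erasure pattern $E\subseteq[n]$ if no two distinct codewords agree outside $E$. Its redundancy is $n-\log_Q|\mathcal C|$, which is then at least $|E|$. Our instances separate additive codes from linear codes when the patterns are prescribed.

\begin{corollary}
Let $Q=b^s$, where $b$ is a prime power, and let $0<\varepsilon<1$. For some $n$ and $d$, there is a family of erasure patterns of size $d$ that is corrected by a $GF(b)$-linear code in $GF(Q)^n$ of redundancy $d$, while every $GF(Q)$-linear code that corrects the family has redundancy greater than $(1-\varepsilon)sd$.
\end{corollary}
\begin{proof}
Take the nonempty sets $\overline{X_i}$ of the instance in Theorem~\ref{thm:main}, and identify $GF(Q)$ with $\B^s$. The kernel of the map \eqref{eq:code} corrects these patterns and has redundancy $d$. If a $GF(Q)$-linear code of redundancy $r$ corrects them, then the columns of its parity-check matrix form a valid map into $GF(Q)^r$, and Lemma~\ref{lem:instance} applies.
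\end{proof}

\section{Conclusion}\label{sec:concl}

On a fixed alphabet, the worst-case gain from splitting packets into $s$ pieces is $s$: the gain never exceeds this value and can come arbitrarily close to it. With at most $k$ clients, the worst-case gain has order $\min\{s,1+\sqrt{\log_Qk}\}$. The earlier conclusion that splitting saves at most one transmission thus depends on the alphabet being large relative to the number of clients.

Two questions remain open. The first is the dependence on the number of packets. The Vandermonde scheme of Lemma~\ref{lem:leader}, with all $\alpha_j$ distinct, limits the gain to $1+\lceil\log_Qn\rceil$ for $n\ge2$, while our instances reach only order $\sqrt{\log_Qn}$. The second is how the ratio $\tau_t/\tau_s$ depends on $k$ when $t$ is large. An answer would tell a designer how many pieces suffice for a given number of clients.

\end{document}
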